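# How wide is wide enough? Gaussian process limits of neural networks on arbitrary data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wide neural networks with Gaussian weights behave like Gaussian processes. But how large must the width $m$ be for this to hold on $n$ inputs whose geometry is arbitrary? We study this question in total variation, where existing bounds for general inputs need at least $m\gg n^2$. For one hidden layer, we give a formula for the critical width of a given data set, valid for all widths above $n\,\mathrm{polylog}\,n$ at fixed label noise. For ReLU and smooth networks of any fixed depth, we prove that $m\gg n^{3/2}$ suffices on every data set. The exponent $3/2$ is optimal at every depth for ReLU, tanh, sigmoid, softplus and SiLU. For one hidden layer, it is the worst-case exponent exactly when the power series of the kernel has radius of convergence one. Sine networks have exponent $1$, while erf and GELU networks lie strictly between $1$ and $3/2$.

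## 1 Introduction

The correspondence between wide networks and Gaussian processes [1–3] is a basic tool in the theory of deep learning. It replaces an intractable prior over functions by one for which inference is linear algebra. The correspondence is proved by fixing the inputs and sending the width to infinity, whereas real data sets are often larger than the width. Statistical physics, and exact solutions of linear networks, identify $n/m$ as the parameter that controls the deviation from the Gaussian process [4–6]. This suggests that $m\gg n$ should be enough. Is that true on every data set? If not, which width is always enough? And does the answer depend on the activation function?

We treat these questions as a hypothesis test. A statistician sees $n$ inputs and their labels, and must decide whether the labels came from a random network or from its Gaussian limit. If the two laws are close in total variation, no test succeeds, and guarantees proved under one law transfer to the other.

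Our **main contributions** are as follows:

- For one hidden layer, we locate the transition on a *given* data set. The critical width is the norm of the fourth moment tensor of one whitened neuron (Theorem 1).
- For deep networks, we prove a bound of order $n^{3/2}/m$ that holds on *every* data set, with no separation, incoherence or distributional assumption (Theorem 3).
- We show that the exponent $3/2$ is optimal at every depth for most standard activations. For one hidden layer we characterise the activations that attain it (Theorem 6).

### 1.1 Further related work

**Quantitative central limit theorems.** Rates for a fixed set of inputs were obtained in [7–10], and for non-Gaussian weights in [11, 12]. The closest result is that of Celli and Peccati [10], who prove the optimal rate $1/m$ in total variation, with a constant that depends on the inputs. Their Theorem 3 contains the factor $(\mathbb E\|\hat K-K\|_F^8)^{1/4}$, where $\hat K$ and $K$ are the finite-width and limiting kernel matrices. This factor is typically of order $n^2/m$. The bound would therefore need $m\gg n^2$ even if its constants were independent of $n$. Transport bounds in function space [13] do not deteriorate with $n$, but do not control total variation.

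**Likelihood ratios and kernels.** Lemma 7 uses the Hermite expansion of the likelihood ratio with two replicas, surveyed by Kunisky, Wein and Bandeira [14]. Székely et al. [15] use it in the spiked cumulant model, where whitening makes the expansion start at order four. We need the same cancellation at each step of a Lindeberg exchange of neurons. We also use dual activations [16], the arc-cosine kernel [17], and the leverage of a random feature [18].

## 2 The models

Throughout, $x_1,\dots,x_n$ are unit vectors of any dimension, and the activation $\sigma$ is Lipschitz and non-constant.

**The network.** There are $L$ hidden layers of width $m$ and a scalar output:
$$z^1(x)=W^1x,\qquad z^{\ell+1}(x)=m^{-1/2}W^{\ell+1}\sigma(z^\ell(x)),\qquad y_a=z^{L+1}(x_a)+\tau\xi_a .$$
All weights and the noise variables $\xi_a$ are independent standard Gaussians, and $\tau\ge0$. We write $\mathbb P$ for the law of $y\in\mathbb R^n$.

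Let $\hat K_0$ be the Gram matrix of the inputs, and set
$$\hat K_\ell=\frac1m\sum_{j=1}^m\sigma(z_j^\ell)\sigma(z_j^\ell)^\top,\qquad z^\ell_j=(z^\ell_j(x_a))_{a\le n}.$$
Given the earlier layers, the $z^\ell_j$ are i.i.d. $\mathcal N(0,\hat K_{\ell-1})$. Hence $\mathbb P$ is the mixture $\mathbb E\,\mathcal N(0,\hat K_L+\tau^2I)$.

**The Gaussian process.** Let $\Phi(K)=\mathbb E_{z\sim\mathcal N(0,K)}[\sigma(z)\sigma(z)^\top]$. The infinite-width law is
$$\mathbb Q=\mathcal N(0,\Sigma),\qquad \Sigma=\Phi^L(\hat K_0)+\tau^2I .$$
We fix $\lambda\in(0,1]$ with $\Sigma\succeq\lambda I$. If $\tau>0$, then $\lambda=\min(1,\tau^2)$ works for every data set.

**The dual activation.** Write $\sigma=\sum_k\hat\sigma_kh_k$ in the orthonormal Hermite basis, and put $c_k=\hat\sigma_k^2$. Then $\Phi(\hat K_0)_{ab}=\kappa(\langle x_a,x_b\rangle)$, where $\kappa(t)=\sum_kc_kt^k$. We denote the radius of convergence of this series by $R\in[1,\infty]$.

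## 3 How wide does a network need to be?

### 3.1 A given data set: fourth-moment analysis

Let $L=1$. For a standard Gaussian vector $w$, define the whitened neuron $\psi$ and the critical width $m_*$ by
$$\psi=\Sigma^{-1/2}\big(\sigma(\langle w,x_a\rangle)\big)_{a\le n},\qquad m_*=\big(\mathbb E\langle\psi,\psi'\rangle^4\big)^{1/2},$$
where $\psi'$ is an independent copy. Let $\Lambda\ge1$ satisfy $\mathbb E\exp(|\psi|^2/\Lambda)\le2$. One can always take $\Lambda=C_\sigma n/\lambda$.

**Theorem 1 (Critical width).** *There is a universal constant $C$ such that, if $m\ge C\Lambda\log^2(2mn)$, then*
$$1-C\Big(\frac m{m_*}\Big)^{2/9}\le \mathrm{TV}(\mathbb P,\mathbb Q)\le C\,\frac{1+m_*}m .$$

We prove Theorem 1 in Appendix A.3. In its range of widths it has two consequences:

- if $m\gg1+m_*$, no test distinguishes the network from its limit;
- if $m\ll m_*$, a polynomial of degree four in the labels distinguishes them with vanishing error.

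### 3.2 Every data set: deep networks

**Assumption 2.** Either $\sigma(z)=\sqrt2\max(z,0)$, or $\sigma$ is $C^4$ with bounded derivatives of orders one to four.

**Theorem 3 (Distribution-free bound).** *Under Assumption 2, there is a constant $C_{\sigma,L}$ such that, for all $m$, $n$ and all inputs,*
$$\mathrm{TV}(\mathbb P,\mathbb Q)\le C_{\sigma,L}\,\frac{(n/\lambda)^{3/2}}m .$$

The proof is in Appendix A.4. The bound transfers directly to Bayesian prediction.

**Corollary 4.** *Split the labels into training and test labels. Averaged over the training labels under $\mathbb P$ or under $\mathbb Q$, the total variation distance between the two joint posterior predictive laws is at most $2C_{\sigma,L}(n/\lambda)^{3/2}/m$.*

*Proof.* The average under $\mathbb P$ equals $\mathrm{TV}(\mathbb P,\mathbb P_{\rm train}\otimes\mathbb Q_{\rm test|train})$. This is at most $\mathrm{TV}(\mathbb P,\mathbb Q)+\mathrm{TV}(\mathbb Q_{\rm train},\mathbb P_{\rm train})$. The other case is symmetric. ∎

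### 3.3 The role of the activation function

**Definition 5 (Width exponent).** Fix $\tau>0$. Let $\theta_L(\sigma)$ be the infimum of all $\theta>0$ such that
$$\lim_{n\to\infty}\ \sup_{m\ge n^\theta}\ \sup_{x_1,\dots,x_n}\mathrm{TV}(\mathbb P,\mathbb Q)=0 .$$

**Theorem 6 (Width exponents).** *For one hidden layer, $1\le\theta_1(\sigma)\le3/2$, and:*

1. *$\theta_1(\sigma)=3/2$ if and only if $R=1$;*
2. *$\theta_1(\sigma)>1$ if $R<3$, and $\theta_1(\sigma)=1$ if $R>9$.*

*For $L\ge2$ and under Assumption 2, $1\le\theta_L(\sigma)\le3/2$, and:*

3. *$\theta_L(\sigma)=3/2$ if $R=1$ and $\mathbb E_{\xi\sim\mathcal N(0,1)}[\xi\sigma(s\xi)]\ne0$ for all $s>0$.*

The proof is in Appendix A.5. Since $|h_k(z)|\le e^{\sqrt k|z|}$ on $\mathbb C$, an activation with $R>1$ extends to an entire function. A kink or a complex singularity therefore forces $R=1$. This gives the following examples.

| Activation | $R$ | Width exponent |
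|---|---|---|
| ReLU, tanh, sigmoid, softplus, SiLU | $1$ | $\theta_L=3/2$ for every $L$ |
| erf | $3/2$ | $1<\theta_1<3/2$ |
| GELU | $2$ | $1<\theta_1<3/2$ |
| sine | $\infty$ | $\theta_1=1$ |

The rule $m\gg n$ thus fails by a power of $n$ even for analytic activations, and tanh and erf have different exponents. The data sets on which we show this have dimension $O(\log n)$.

## 4 Concluding perspectives

For most standard activations and every fixed depth, the width that guarantees Gaussian behaviour on all data sets of size $n$ has exponent exactly $3/2$. The obstruction is a fourth-order correlation between the labels, created by the first layer. It would be interesting to compute $\theta_1$ for erf and GELU, and to find the analogue of $m_*$ for deep networks.

## References

1. R. Neal. *Bayesian Learning for Neural Networks.* Springer, 1996.
2. J. Lee et al. Deep neural networks as Gaussian processes. ICLR, 2018.
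3. A. Matthews et al. Gaussian process behaviour in wide deep neural networks. ICLR, 2018.
4. Q. Li, H. Sompolinsky. Statistical mechanics of deep linear neural networks. *Phys. Rev. X*, 2021.
5. R. Pacelli et al. A statistical mechanics framework for Bayesian deep neural networks beyond the infinite-width limit. *Nat. Mach. Intell.*, 2023.
6. B. Hanin, A. Zlokapa. Bayesian interpolation with deep linear networks. *PNAS*, 2023.
7. A. Basteri, D. Trevisan. Quantitative Gaussian approximation of randomly initialized deep neural networks. *Mach. Learn.*, 2024.
8. S. Favaro, B. Hanin, D. Marinucci, I. Nourdin, G. Peccati. Quantitative CLTs in deep neural networks. *Probab. Theory Relat. Fields*, 2025.
9. D. Trevisan. Wide deep neural networks with Gaussian weights are very close to Gaussian processes. arXiv:2312.11737.
10. L. Celli, G. Peccati. Entropic bounds for conditionally Gaussian vectors and applications to neural networks. arXiv:2504.08335.
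11. L. Celli. Wide neural networks with general weights: convergence rate and explicit dependence on the hyper-parameters. arXiv:2601.21539.
12. F. Giovagnini, S. Kotitsas, M. Romito. Universality in deep neural networks: an approach via the Lindeberg exchange principle. arXiv:2605.02771.
13. R. Eldan, D. Mikulincer, T. Schramm. Non-asymptotic approximations of neural networks by Gaussian processes. COLT, 2021.
14. D. Kunisky, A. Wein, A. Bandeira. Notes on computational hardness of hypothesis testing. arXiv:1907.11636.
15. E. Székely, L. Bardone, F. Gerace, S. Goldt. Learning from higher-order correlations, efficiently. NeurIPS, 2024.
16. A. Daniely, R. Frostig, Y. Singer. Toward deeper understanding of neural networks. NeurIPS, 2016.
17. Y. Cho, L. Saul. Kernel methods for deep learning. NeurIPS, 2009.
18. F. Bach. On the equivalence between kernel quadrature rules and random feature expansions. *JMLR*, 2017.
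19. S. Janson. *Gaussian Hilbert Spaces.* Cambridge, 1997.
20. A. Carbery, J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.*, 2001.
21. J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.
22. F. Dai, Y. Xu. *Approximation Theory and Harmonic Analysis on Spheres and Balls.* Springer, 2013.

# Appendix

## A Mathematical details

### A.1 Notation and standard tools

For matrices, $\|\cdot\|$ is the operator norm, $\langle\cdot,\cdot\rangle$ is the Frobenius product and $\circ$ is the entrywise product. A prime on a random variable denotes an independent copy. Constants in $\lesssim$ are universal in A.2 and A.3. They may depend on $\sigma,L$ in A.4, and also on $\tau$ in A.5.

We use three standard inequalities.

- **Hypercontractivity** [19]. A polynomial $U$ of degree at most $k$ in Gaussian variables satisfies $\mathbb EU^4\le9^k(\mathbb EU^2)^2$.
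- **Carbery–Wright** [20]. If $k\le4$ and $\mathbb EU^2>0$, then $\Pr\big(|U|\le t(\mathbb EU^2)^{1/2}\big)\lesssim t^{1/4}$.
- **Matrix Bernstein** [21]. For independent centred symmetric $n\times n$ matrices with $\|X_i\|\le a$ and $\|\sum\mathbb EX_i^2\|\le v$, we have $\Pr(\|\sum X_i\|\ge t)\le2n\exp(-t^2/(2v+2at/3))$.

For a random symmetric matrix $M$, define
$$\nu(M)=\|\mathbb E\,M\otimes M\|_F=(\mathbb E\langle M,M'\rangle^2)^{1/2},\qquad\tilde\nu(M)=\|\mathbb EM^2\|_F .$$
Their square roots are the Schatten 4-norms of the maps $V\mapsto\langle M,V\rangle$ and $v\mapsto Mv$ into $L^2$. Hence $\sqrt\nu$ and $\sqrt{\tilde\nu}$ satisfy the triangle inequality. They do not increase when $M$ is centred or multiplied by an indicator. Both $\nu$ and $\tilde\nu$ are at most $\mathbb E\|M\|_F^2$.

For a random matrix $P\succeq0$ we have the sharper bound
$$\max\{\nu(P),\tilde\nu(P)\}^2\le\|\mathbb E[P\operatorname{tr}P]\|_F^2\le\|\mathbb EP\|\;\mathbb E(\operatorname{tr}P)^3. \tag{1}$$
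The first inequality uses $0\le\langle P,P'\rangle\le\operatorname{tr}P\operatorname{tr}P'$ and $P^2\preceq P\operatorname{tr}P$. For the second, take $V$ symmetric with $\|V\|_F=1$ and apply Cauchy–Schwarz twice:
$$\mathbb E[\operatorname{tr}(PV)\operatorname{tr}P]\le\mathbb E\big[(\operatorname{tr}PV^2)^{1/2}(\operatorname{tr}P)^{3/2}\big]\le\big(\|\mathbb EP\|\,\mathbb E(\operatorname{tr}P)^3\big)^{1/2}.$$

For a random vector $\chi$ in a Hilbert space, define
$$[\chi]=\|\mathbb E\chi^{\otimes4}\|_F^{1/4}=(\mathbb E\langle\chi,\chi'\rangle^4)^{1/8},$$
so that $m_*=[\psi]^4$. Hölder's inequality gives
$$\|\mathbb E\,\chi_1\otimes\dots\otimes\chi_4\|_F^2=\mathbb E\prod_i\langle\chi_i,\chi_i'\rangle\le\prod_i[\chi_i]^2 .$$
Expanding $(\chi_1+\chi_2)^{\otimes4}$ then shows that $[\cdot]$ satisfies the triangle inequality. It does not increase under multiplication by an indicator. For a linear map $J$, and by (1),
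$$[J\chi]\le\|J\|\,[\chi],\qquad[\chi]^8\le\|\mathbb E\chi\chi^\top\|\;\mathbb E|\chi|^6. \tag{2}$$

### A.2 Gaussian mixtures with random covariance

Write $\gamma=\mathcal N(0,I_n)$.

**Lemma 7 (One small step).** *If $A$ is a random symmetric matrix with $\|A\|_F\le1/2$, then*
$$\mathrm{TV}(\mathbb E\,\mathcal N(0,I+A),\gamma)\le\|\mathbb EA\|_F+\nu(A).$$

*Proof.* Since $\|A\|\le1/2$, the likelihood ratio $\mathcal L$ of the mixture lies in $L^2(\gamma)$. For $y\sim\mathcal N(0,I+A)$ we have $\mathbb E_ye^{\langle v,y\rangle-|v|^2/2}=e^{v^\top Av/2}$. So the odd Hermite tensors of the mixture vanish, and the tensor of order $2k$ is $(2k-1)!!\operatorname{Sym}\mathbb EA^{\otimes k}$. By Parseval's identity,
$$\|\mathcal L\|^2=\sum_{k\ge0}\binom{2k}k4^{-k}\|\operatorname{Sym}\mathbb EA^{\otimes k}\|_F^2\le\sum_{k\ge0}\binom{2k}k4^{-k}\,\mathbb E\langle A,A'\rangle^k .$$
The term $k=1$ is $\|\mathbb EA\|_F^2/2$. Since $|\langle A,A'\rangle|\le1/4$, the terms $k\ge2$ sum to at most $\nu(A)^2/2$. Finally, $\mathrm{TV}\le\frac12(\|\mathcal L\|^2-1)^{1/2}$. ∎

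**Lemma 8 (Many steps).** *Let $M_1,\dots,M_m$ be i.i.d. copies of a centred symmetric matrix $M$, and let $\Delta_j=m^{-1}\sum_{i\le j}M_i$. Let $\Xi$ be any random symmetric matrix with $I+\Delta_m+\Xi\succeq0$. Then*
$$\begin{aligned}\mathrm{TV}(\mathbb E\,\mathcal N(0,I+\Delta_m+\Xi),\gamma)\lesssim{}&\frac{\nu(M)}m+\mathbb E\big[\|M\|_F;\|M\|_F>\tfrac m4\big]\\&+\Pr\big(\max_j\|\Delta_j\|>\tfrac14\big)+\mathbb E\min(1,\|\Xi\|_F).\end{aligned}$$

*Proof.* Call the second term on the right $\epsilon$. Set $V_0=I$. If $V_{j-1}\succeq I/2$, let
$$V_j=V_{j-1}+m^{-1}M_j1\{\|M_j\|_F\le m/4\}.$$
Otherwise let $V_j=V_{j-1}$.

Condition on $V_{j-1}$, and suppose $V_{j-1}\succeq I/2$. The matrix $A=V_{j-1}^{-1/2}(V_j-V_{j-1})V_{j-1}^{-1/2}$ satisfies $\|A\|_F\le1/2$ and $\nu(A)\le4\nu(M)/m^2$. Since $M$ is centred, $\|\mathbb EA\|_F\le2\epsilon/m$. Lemma 7, convexity of total variation and summation over $j$ give
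$$\mathrm{TV}(\mathbb E\,\mathcal N(0,V_m),\gamma)\le2\epsilon+4\nu(M)/m .$$

Outside an event of probability at most $4\epsilon+\Pr(\max_j\|\Delta_j\|>1/4)$, we have $V_m=I+\Delta_m\succeq3I/4$. There, Lemma 7 with a deterministic matrix bounds the distance between $\mathcal N(0,V_m+\Xi)$ and $\mathcal N(0,V_m)$ by a constant times $\min(1,\|\Xi\|_F)$. ∎

For lower bounds, fix the law of a random vector $\chi\in\mathbb R^n$ with $0<\mathbb E|\chi|^4<\infty$. Let $\mathcal T$ send a symmetric matrix $A$ to the function $\chi\mapsto\chi^\top A\chi$ in $L^2$ of that law.

**Lemma 9 (A quartic test).** *Let $A\succeq-I$ be random, and suppose $\Pr(\|\mathcal TA\|^2<t[\chi]^4)\le p$. Then*
$$\mathrm{TV}(\mathbb E\,\mathcal N(0,I+A),\gamma)\ge1-p-Ct^{-2/9}.$$

*Proof.* Let
$$U(y)=\mathbb E_\chi\big[\langle\chi,y\rangle^4-6|\chi|^2\langle\chi,y\rangle^2+3|\chi|^4\big],$$
and reject $\gamma$ when $|U|>t^{1/9}[\chi]^4$. Under $\gamma$, $U$ has mean zero and variance $24[\chi]^8$. So the test rejects with probability at most $24t^{-2/9}$.

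Under $\mathcal N(0,I+A)$, the mean of $U$ is $3\|\mathcal TA\|^2$. If $\|\mathcal TA\|^2\ge t[\chi]^4$, then $(\mathbb EU^2)^{1/2}\ge t[\chi]^4$. Carbery–Wright bounds the acceptance probability by $C(t^{-8/9})^{1/4}$. ∎

To check the hypothesis, let $\zeta_1,\dots,\zeta_m$ be i.i.d. centred vectors in a Hilbert space. The variance of $\|\sum\zeta_j\|^2$ is at most $m\mathbb E\|\zeta\|^4+2m^2\mathbb E\langle\zeta,\zeta'\rangle^2$. For $\zeta=\mathcal TM$ we have $\mathbb E\langle\zeta,\zeta'\rangle^2\le\|\mathcal T\|^4\nu(M)^2$. Chebyshev's inequality gives
$$\Pr\Big(\|\mathcal T\Delta_m\|^2<\frac{\mathbb E\|\mathcal TM\|^2}{2m}\Big)\lesssim\frac{m^{-1}\mathbb E\|\mathcal TM\|^4+\|\mathcal T\|^4\nu(M)^2}{(\mathbb E\|\mathcal TM\|^2)^2}. \tag{3}$$
Also, $(\chi^\top A\chi)^2\le|\chi|^2|A\chi|^2$ implies that, for every $b>0$,
$$\|\mathcal T\|^2\le b\,\|\mathbb E\chi\chi^\top\|+\mathbb E\big[|\chi|^4;|\chi|^2>b\big]. \tag{4}$$

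### A.3 Proof of Theorem 1

Let $H=\mathbb E\psi\psi^\top\preceq I$ and $M=\psi\psi^\top-H$. After whitening by $\Sigma^{-1/2}$, the two laws become $\mathbb E\,\mathcal N(0,I+\Delta_m)$ and $\gamma$. Moreover $\nu(M)\le\nu(\psi\psi^\top)=m_*$.

Put $b=60\Lambda\log m$. For $C$ large, the hypothesis gives $b+\Lambda\le m/4$. The definition of $\Lambda$ gives
$$\mathbb E\big[1+|\psi|^{16};|\psi|^2>b\big]\lesssim m^{-20}. \tag{5}$$

**Upper bound.** Apply Lemma 8 with $\Xi=0$. Since $\|M\|_F\le|\psi|^2+\Lambda$, its second term is $O(1/m)$ by (5).

For the third term, replace each $\psi_j$ by $\psi_j1\{|\psi_j|^2\le b\}$. By (5), this changes some neuron with probability $O(1/m)$, and changes $H$ by $O(1/m)$ in norm. Matrix Bernstein applies to each centred partial sum with $a=2b/m$ and $v=b/m$. A union bound over $j$ gives $2nm\,e^{-cm/b}\lesssim1/m$.

**Lower bound.** We may assume that $m_*/m$ exceeds a large constant. Take $\chi$ with the law of $\psi$. By (4) and (5), $\|\mathcal T\|^2\lesssim b$. Furthermore,
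$$\mathbb E\|\mathcal T(\psi\psi^\top)\|^2=m_*^2,\qquad\|\mathcal TH\|^2\le\mathbb E|\psi|^4\lesssim\Lambda^2 .$$
Hence $\mathbb E\|\mathcal TM\|^2\ge m_*^2/2$.

Since $\|\mathcal T(\psi\psi^\top)\|^2\lesssim b|\psi|^4$, splitting at $|\psi|^2=b$ gives $\mathbb E\|\mathcal TM\|^4\lesssim b^3m_*^2$. The right side of (3) is therefore at most a constant times $(b^3/m+b^2)/m_*^2\lesssim(m/m_*)^2$. Lemma 9 with $t=m_*/(4m)$ completes the proof. ∎

### A.4 Details on deep networks

#### A.4.1 Proof sketch

We make the layers finite one at a time. The fluctuation of a finite layer passes through the remaining infinite layers, and we linearise this passage. The linearised fluctuation need not be dominated by $\Sigma$, so we split it by degree in the power series of the kernel. The degrees near $2^i$ cost a factor $2^i$ in operator norm, but gain a factor $2^{-i/2}$ in trace. The trace enters (1) with the third power, so the sum over $i$ converges.

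#### A.4.2 Linearising one layer

Let $K^-\succeq0$ have its diagonal in a compact interval $\mathcal I\subset(0,\infty)$. Let $\phi=\sigma(z)$ with $z\sim\mathcal N(0,K^-)$, and let $K=\mathbb E\phi\phi^\top$. Let $\hat K$ be the average of $m$ independent copies of $\phi\phi^\top$. Define the event
$$\mathcal G=\{|\hat K_{aa}/K_{aa}-1|\le1/2\text{ for all }a\}.$$
Chebyshev's inequality gives $\Pr(\mathcal G^c)\lesssim n/m$. On $\mathcal G$, the diagonal of $\hat K$ lies in a compact subinterval of $(0,\infty)$ that depends only on $\mathcal I$ and $\sigma$. Constants in this subsection may depend on $\mathcal I$.

**Lemma 10.** *Let $0\le r<L$, suppose $V=\Phi^r(K)+\tau^2I\succeq\lambda I$ with $\lambda\le1$, and put $S=n/\lambda$. Under Assumption 2,*
$$V^{-1/2}(\Phi^r(\hat K)+\tau^2I)V^{-1/2}=I+\Delta_m+\Xi .$$
*Here $\Delta_m$ is the average of $m$ i.i.d. copies of a matrix $M=P+Y-\mathbb E(P+Y)$, with $P,Y$ defined in (8) below, and*
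$$\nu(P)+\tilde\nu(P)+\mathbb E\|Y\|_F^2\lesssim S^{3/2},\qquad\mathbb E\|M\|_F^4\lesssim S^4,\qquad\mathbb E[\|\Xi\|_F^2;\mathcal G]\lesssim S^2/m^2 .$$
*In particular, $\nu(M)+\tilde\nu(M)\lesssim S^{3/2}$.*

*Proof.* **Step 1: the power series.** Write $\Phi^r(K)_{ab}=F(K_{aa},K_{bb},\rho_{ab})$, where $\rho_{ab}=K_{ab}/\sqrt{K_{aa}K_{bb}}$. Then
$$F(s,t,\rho)=\sum_{k\ge0}\alpha_k(s,t)\rho^k,$$
where each $\alpha_k$ is a positive semidefinite kernel and $\sum_k\alpha_k(s,s)<\infty$. This is clear for $r=0$. For $r=1$, $\alpha_k(s,t)$ is the product of the $k$th Hermite coefficients of $\sigma(\sqrt s\,\cdot)$ and $\sigma(\sqrt t\,\cdot)$. Composition preserves the property, by the Schur product theorem.

Uniformly for $s$ in compact subsets of $(0,\infty)$, we claim that
$$\partial_\rho^2F(s,s,\rho)\lesssim(1-\rho)^{-1/2},\qquad0\le\rho<1. \tag{6}$$
For smooth $\sigma$, apply the Gaussian interpolation formula
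$$\tfrac d{d\epsilon}\mathbb E_{\mathcal N(0,K+\epsilon B)}\,g=\tfrac12\mathbb E\langle B,\nabla^2g\rangle$$
twice to $g=\sigma\otimes\sigma$. It shows that $\Phi$, and hence $\Phi^r$, is $C^2$ on the closed cone of positive semidefinite $2\times2$ matrices. This implies (6).

For ReLU, $F=\sqrt{st}\,\kappa_r(\rho)$, where $\kappa_r$ is the $r$th iterate of $\kappa$. By [17], $\kappa(-1)=0$, $\kappa(1)=1$, $0\le\kappa'\le1$ and $\kappa''(\rho)=1/(\pi\sqrt{1-\rho^2})$. Convexity gives $1-\kappa(\rho)\ge(1-\rho)/2$. The chain rule now gives (6).

Evaluating (6) at $\rho=1-2^{-i-1}$ for $i\ge1$, and using $\alpha_1(s,s)\le F(s,s,1)$ for $i=0$, we obtain
$$\sum_{2^i\le k<2^{i+1}}k\,\alpha_k(s,s)\lesssim2^{-i/2}. \tag{7}$$

**Step 2: the derivative.** Evaluate the following at $(s,t,\rho)=(K_{aa},K_{bb},\rho_{ab})$:
$$\Gamma_{ab}=\frac{\partial_\rho F}{\sqrt{st}},\qquad D_{ab}=2s\,\partial_sF,\qquad G_{ab}=\frac{D_{ab}-\Gamma_{ab}K_{ab}}{2s}.$$
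The derivative of $\Phi^r$ at $K$ is the map $B\mapsto\Gamma\circ B+\operatorname{diag}(B)G+G^\top\operatorname{diag}(B)$. Accordingly, set
$$P=V^{-1/2}(\Gamma\circ\phi\phi^\top)V^{-1/2},\qquad Y=V^{-1/2}\big(\operatorname{diag}(\phi_a^2)\,G+G^\top\operatorname{diag}(\phi_a^2)\big)V^{-1/2}, \tag{8}$$
and let $\Xi$ be the whitened Taylor remainder. The entries of $\Gamma$ and $G$ are bounded, and each $\phi_a$ is subgaussian. Hence $\mathbb E\|M\|_F^4\lesssim S^4$.

**Step 3: the term $P$.** Write $\Gamma=\sum_i\Gamma_i$, where $\Gamma_i$ collects the degrees $2^i\le k<2^{i+1}$, and split $P=\sum_iP_i$ accordingly. Each $\Gamma_i$ is positive semidefinite, with diagonal $O(2^{-i/2})$ by (7). The matrices $B_i=\Gamma_i\circ K$ satisfy
$$0\preceq B_i\preceq2^{i+1}V,\qquad\operatorname{tr}B_i\lesssim2^{-i/2}n .$$
Thus $P_i\succeq0$, $\|\mathbb EP_i\|\le2^{i+1}$ and $\operatorname{tr}P_i\lesssim2^{-i/2}|\phi|^2/\lambda$. By (1),
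$$\max\{\nu(P_i),\tilde\nu(P_i)\}^2\lesssim2^{i}\,2^{-3i/2}S^3=2^{-i/2}S^3 .$$
The triangle inequality for $\sqrt\nu$ and $\sqrt{\tilde\nu}$ gives $\nu(P)+\tilde\nu(P)\lesssim S^{3/2}$.

**Step 4: the term $Y$.** We have $\mathbb E\|Y\|_F^2\lesssim\lambda^{-1}\|GV^{-1/2}\|_F^2$. Up to bounded row factors, $G$ equals $D-\sum_iB_i$. For the blocks,
$$\lambda^{-1}\|B_iV^{-1/2}\|_F^2\le\frac{\operatorname{tr}B_i}\lambda\,\|V^{-1/2}B_iV^{-1/2}\|\lesssim2^{-i/2}S\min(2^i,2^{-i/2}S)\le2^{-i/4}S^{3/2},$$
where we bounded the minimum by the geometric mean. The square roots of these bounds are summable.

For $D$, choose vectors $v_a$ with Gram matrix $K$. Let $\Psi$ be the composition of $r$ maps of the form $v\mapsto\sigma(Z(v))\in L^2$, where $Z$ is an isonormal Gaussian process. Then $\Psi$ is Lipschitz, and the vectors $\Psi(v_b)$ have Gram matrix $\Phi^r(K)\preceq V$. So for any $h$, the vector $g=(\langle h,\Psi(v_b)\rangle)_b$ satisfies $|V^{-1/2}g|\le|h|$.

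Row $a$ of $D$ is the limit of such vectors for $h=\epsilon^{-1}(\Psi((1+\epsilon)v_a)-\Psi(v_a))$ as $\epsilon\to0$, and these $h$ are bounded. Hence $\|DV^{-1/2}\|_F^2\lesssim n$. Together, the two estimates give $\mathbb E\|Y\|_F^2\lesssim S^{3/2}$.

**Step 5: the remainder.** It suffices to show that each entry of the unwhitened remainder has $L^2$ norm $O(1/m)$ on $\mathcal G$. We use that an average of $m$ i.i.d. centred variables $X$ has $L^p$ norm $O_p(m^{-1/2}\|X\|_p)$ for $p\ge2$. For smooth $\sigma$, the claim then follows from the $C^2$ property in Step 1.

For ReLU, fix $a,b$ and put $\bar\phi_a=\phi_a/\sqrt{K_{aa}}$. Let $A,B,Z$ be the empirical averages of $\bar\phi_a^2,\bar\phi_b^2,\bar\phi_a\bar\phi_b$. Put $\rho=\rho_{ab}$, $u=1-\rho$ and $\hat\rho=Z/\sqrt{AB}$. Both $\rho$ and $\hat\rho$ lie in $[0,1]$. Up to a bounded factor, the entry $\Phi^r(\hat K)_{ab}$ is
$$\sqrt{AB}\,\kappa_r(\hat\rho)=\kappa_r'(\rho)Z+\big(\kappa_r(\rho)-\rho\kappa_r'(\rho)\big)\sqrt{AB}+\sqrt{AB}\,\omega,$$
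where $\omega$ is the first-order Taylor remainder of $\kappa_r$ at $\rho$. The first two terms are smooth in $(A,B,Z)$ on $\mathcal G$, so their remainder is $O(1/m)$ in $L^2$.

If $u=0$, then $\omega=0$. Otherwise (6) gives $|\kappa_r'(x)-\kappa_r'(\rho)|\lesssim|x-\rho|/\sqrt u$ for $x\in[0,1]$. Hence $|\omega|\lesssim(\hat\rho-\rho)^2/\sqrt u$. Now use the identity
$$2\sqrt{AB}\,(\rho-\hat\rho)=(A+B-2Z-2u)-(\sqrt A-\sqrt B)^2-2u(\sqrt{AB}-1).$$
The correlation $\rho^-$ of $z_a$ and $z_b$ satisfies $1-\rho^-\le2u$, so $\|\bar\phi_a-\bar\phi_b\|_p\lesssim_p\sqrt u$. The first bracket is the centred average of $(\bar\phi_a-\bar\phi_b)^2$, and $\|A-B\|_8\lesssim\sqrt{u/m}$. So each term on the right has $L^4$ norm $O(u/\sqrt m)$ on $\mathcal G$. It follows that $\|\omega1_{\mathcal G}\|_2\lesssim u^{3/2}/m$. ∎

#### A.4.3 Proof of Theorem 3

Let $S=n/\lambda$. We may assume $m\ge S^{3/2}$. In the setting of Lemma 10, expand the fourth power and use $\operatorname{tr}(MM'MM')\le\operatorname{tr}(M^2M'^2)$ to get
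$$\mathbb E\operatorname{tr}\Delta_m^4\le\frac{\mathbb E\|M\|_F^4}{m^3}+\frac{3\tilde\nu(M)^2}{m^2}\lesssim\frac{S^4}{m^3}+\frac{S^3}{m^2}. \tag{9}$$
By Doob's inequality for the submartingale $\operatorname{tr}\Delta_j^4$, this also bounds $\Pr(\max_j\|\Delta_j\|>1/4)$ up to a constant. The second term in Lemma 8 is $O(S^3/m^2)$, and the last is $O(S/m)$. So all four terms are $O(S^{3/2}/m)$.

Call the layer *good* if $\mathcal G$ holds, $\|\Delta_m\|\le1/4$ and $\|\Xi\|_F\le1/4$. This fails with probability $O(S^{3/2}/m)$.

Define
$$\Sigma_\ell=\Phi^{L-\ell}(\hat K_\ell)+\tau^2I,\qquad\mathbb P_\ell=\mathbb E\,\mathcal N(0,\Sigma_\ell),$$
so that $\mathbb P_0=\mathbb Q$ and $\mathbb P_L=\mathbb P$. Suppose that layers $1,\dots,\ell-1$ are good. Then $\Sigma_{\ell-1}\succeq2^{-(\ell-1)}\lambda I$, and the diagonal of $\hat K_{\ell-1}$ lies in a compact interval that depends only on $\sigma,L$.

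Conditionally on these layers, apply Lemmas 10 and 8 with $K^-=\hat K_{\ell-1}$, $r=L-\ell$ and $V=\Sigma_{\ell-1}$. By induction, some layer fails to be good with probability $O(S^{3/2}/m)$. By convexity, $\mathrm{TV}(\mathbb P_\ell,\mathbb P_{\ell-1})\lesssim S^{3/2}/m$. Summing over $\ell$ proves the theorem. ∎

### A.5 Proof of Theorem 6

Here $\tau>0$ is fixed, so $\Lambda\lesssim n$. For $\theta>1$ and $n$ large, Theorem 1 therefore applies to all $m\ge n^\theta$.

#### A.5.1 The range $[1,3/2]$

By (2), $m_*^2\le\mathbb E|\psi|^6\lesssim n^3$. So $\theta_1\le3/2$, and Theorem 3 gives $\theta_L\le3/2$.

For the lower bound, take orthonormal inputs. By induction over the layers, $\Phi^L(\hat K_0)=a\mathbf 1\mathbf 1^\top+bI$, with $a\ge0$ and $b>0$ independent of $n$. Let $H$ and $\hat H$ be the whitened versions of this matrix and of $\hat K_L$, and let $A=\hat H-H$. Then $\operatorname{tr}H\gtrsim n$, $\|H\|_F\le\sqrt n$ and $\operatorname{rank}\hat H\le m$. Either $|\operatorname{tr}A|\ge\operatorname{tr}H/2$, or $\|\hat H\|_F\ge\operatorname{tr}H/(2\sqrt m)$.

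Take $\chi\sim\gamma$, for which $[\chi]^4\le3n$. If $m=o(n)$, then in both cases
$$\|\mathcal TA\|^2=(\operatorname{tr}A)^2+2\|A\|_F^2\gtrsim n^2/m .$$
Lemma 9 gives $\mathrm{TV}\to1$. Hence $\theta_L\ge1$ for all $L\ge1$.

#### A.5.2 Upper bounds when $R>1$

Let $\psi_k$ be the component of $\psi$ of Hermite degree $k$ in $w$, and let $H_k=\mathbb E\psi_k\psi_k^\top$. Then $\sum_kH_k\preceq I$ and $\operatorname{tr}H_k\le nc_k/\tau^2$. The overlap $\langle\psi_k,\psi_k'\rangle$ is a polynomial of degree $2k$, with second moment $\|H_k\|_F^2\le\operatorname{tr}H_k$. Hypercontractivity gives
$$[\psi_k]^4\le9^kc_k\,n/\tau^2 .$$
If $R>9$, the series $\sum_k\psi_k$ converges in $L^4$, and $\sum_k(9^kc_k)^{1/4}<\infty$. The triangle inequality gives $m_*\lesssim n$, so $\theta_1=1$.

Now suppose only that $R>1$. Split $\psi=\psi_\le+\psi_>$ at degree $k$, and put $e_k=\sum_{j>k}c_j$. Hypercontractivity gives $[\psi_\le]^8\le81^kn^2$. Let $\mathcal E=\{|\psi_>|^2\le n\sqrt{e_k}\}$, so that $\Pr(\mathcal E^c)\lesssim\sqrt{e_k}$ by Markov's inequality. By (2) and Cauchy–Schwarz,
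$$[\psi_>1_{\mathcal E}]^8\le n^3e_k^{3/2},\qquad[\psi1_{\mathcal E^c}]^8\lesssim n^3e_k^{1/4}.$$
Since $\psi=\psi_\le1_{\mathcal E}+\psi_>1_{\mathcal E}+\psi1_{\mathcal E^c}$, we obtain
$$m_*^2\lesssim81^kn^2+n^3e_k^{1/4}.$$
The tail $e_k$ decays exponentially. So $k=\lfloor(\log n)/10\rfloor$ gives $m_*^2\lesssim n^{3-c}$ for some $c>0$, and $\theta_1<3/2$.

#### A.5.3 Hard data sets

We use standard facts on spherical harmonics [22]. Let $d\ge3$, and let $t$ be the inner product of two independent uniform points on $S^{d-1}$. The space $\mathcal H_j$ of harmonics of degree $j$ has dimension $N_j\asymp_d(1+j)^{d-2}$. Its reproducing kernel is $Z_j=N_jg_j$, where $g_j$ is the Gegenbauer polynomial with $g_j(1)=1$ and $\mathbb Eg_j(t)^2=1/N_j$. For every $q\ge1$,
$$t^q=\sum_{j\le q}\pi_jg_j(t),\qquad\pi_j\ge0,\qquad\sum_j\pi_j=1,\qquad\pi_q=\prod_{0\le i<q}\frac{d-2+i}{d-2+2i}.$$

**Lemma 11.** *Let $R<\infty$, and fix $d,q,j$ with $\pi_j>0$. There is a sequence of data sets with $n\to\infty$ and $m_*\ge n^{\vartheta-o(1)}$, where*
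$$\vartheta=\frac{\frac12\log\mathbb EZ_j(t)^4}{\log(e\sqrt q\,R^qN_j/\pi_j)}.$$

*Proof.* **The inputs.** Let $k\to\infty$ along a sequence with $c_k^{1/k}\to1/R$, and put $p=\lfloor k/q\rfloor$. Consider the random input
$$x=(1,u_1,\dots,u_p)/\sqrt{p+1},$$
where the $u_i$ are independent and uniform on $S^{d-1}$. Then $\langle x,x'\rangle=(1+\sum_it_i)/(p+1)$, with $t_i=\langle u_i,u_i'\rangle$.

By the bounds $k!\ge(k/e)^k$ and $q!\le e\sqrt q(q/e)^q$, the coefficient of $\prod_it_i^q$ in $\langle x,x'\rangle^k$ satisfies
$$\frac{k!}{(q!)^p\,(k-pq)!\,(p+1)^k}\ge b_q(e\sqrt q)^{-p},$$
where $b_q>0$ depends only on $q$. The kernel $\kappa(\langle x,x'\rangle)$ is a non-negative combination of products of Gegenbauer polynomials. It therefore acts on $\mathcal V=\mathcal H_j^{\otimes p}$ as a scalar
$$\mu\ge\mu_0:=b_q\,c_k\Big(\frac{\pi_j}{e\sqrt q\,N_j}\Big)^p .$$
Let $X$ consist of $n=\lceil2(\kappa(1)+\tau^2)/\mu_0\rceil$ independent inputs. Then $p^{-1}\log n$ converges to the denominator of $\vartheta$. It suffices to prove
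$$\mathbb E_X\,m_*^2\ge2^{-4}\big(\mathbb EZ_j(t)^4\big)^p. \tag{10}$$

**The data resolve $\mathcal V$.** Write $\sigma_x(w)=\sigma(\langle w,x\rangle)$. Let $O_X$ be the integral operator on $L^2(w)$ with kernel $\langle\psi_X(w),\psi_X(w')\rangle$. Solving the quadratic minimisation shows that
$$\langle f,O_Xf\rangle=\|f\|^2-\min_{v\in\mathbb R^n}\Big\{\Big\|f-\sum_av_a\sigma_{x_a}\Big\|^2+\tau^2|v|^2\Big\}.$$
Take a unit vector $h\in\mathcal V$. Then $f=\mu^{-1/2}\mathbb E_x[h(x)\sigma_x]$ has unit norm. With $v_a=h(x_a)/(n\sqrt\mu)$, the sum $\sum_av_a\sigma_{x_a}$ is an unbiased estimate of $f$. The expression in braces has expectation at most $(\kappa(1)+\tau^2)/(n\mu)\le1/2$. Thus $\bar O=\mathbb E_XO_X$ satisfies $\langle f,\bar Of\rangle\ge1/2$.

**Using the symmetry.** Write $w=(w_0,w_1,\dots,w_p)$. The radial variables $\varrho=(w_0,|w_1|,\dots,|w_p|)$ are independent of the directions $\hat w_i=w_i/|w_i|$. The compact operator $\bar O$ commutes with the group $O(d)^p$, and $\mathcal V$ is an absolutely irreducible representation of this group.

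The map $h\mapsto f$ is equivariant, so $f$ lies in the isotypic component $L^2(\varrho)\otimes\mathcal V$. By Schur's lemma, $\bar O$ acts there on the first factor only. Hence there is a unit vector $\beta\in L^2(\varrho)$ such that $\bar O$ acts on $\beta\otimes\mathcal V$ as a scalar $\omega\ge1/2$.

Regard $\bar\psi(w)=(X\mapsto\psi_X(w))$ as a vector in $L^2(X;\mathbb R^n)$. Its overlap $\langle\bar\psi(w),\bar\psi(w')\rangle$ is the kernel of $\bar O$. Let $(f_l)$ be an orthonormal basis of $\beta\otimes\mathcal V$. The vectors $e_l=\omega^{-1/2}\mathbb E_w[f_l\bar\psi]$ are orthonormal, and $\langle e_l,\bar\psi(w)\rangle=\sqrt\omega f_l(w)$. If $\Pi$ projects onto their span, then
$$\langle\Pi\bar\psi(w),\Pi\bar\psi(w')\rangle=\omega\,\beta(\varrho)\beta(\varrho')\prod_{i=1}^pZ_j(\langle\hat w_i,\hat w_i'\rangle).$$
Jensen's inequality and (2) give
$$\mathbb E_Xm_*^2\ge[\bar\psi]^8\ge[\Pi\bar\psi]^8=\omega^4(\mathbb E\beta^4)^2\big(\mathbb EZ_j(t)^4\big)^p .$$
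Since $\mathbb E\beta^4\ge1$, this proves (10). ∎

If $\vartheta>1$, apply Theorem 1 with $m=\lceil n^\theta\rceil$ and $1<\theta<\vartheta$. This shows $\theta_1\ge\vartheta$. It remains to choose the parameters.

**The case $R<3$.** Take $q=j$ and let $d\to\infty$. Then $\pi_j\to1$. The moments of $\sqrt d\,t$ converge to the Gaussian moments, so its orthonormal polynomials converge to the Hermite polynomials. Therefore
$$\frac{\mathbb EZ_j(t)^4}{N_j^2}\to\mathbb Eh_j(\xi)^4=\sum_{a+b+c=j}\Big(\frac{j!}{a!\,b!\,c!}\Big)^2\ge\frac{9^j}{(j+1)^2}.$$
The equality is Wick's formula, and the inequality is Cauchy–Schwarz. Choose $j$ with $3^j/(j+1)>e\sqrt jR^j$, and then $d$ large. This gives $\vartheta>1$.

**The case $R=1$.** Fix $d\ge6$, let $q\to\infty$, and choose $j\le q$ with $\pi_j\ge1/(q+1)$. We have
$$\pi_j=N_j\mathbb E[t^qg_j(t)]\le(N_j\mathbb Et^{2q})^{1/2},\qquad\mathbb Et^{2q}\lesssim_dq^{-(d-1)/2}.$$
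Hence $N_j\gtrsim_dq^{(d-5)/2}$, and so $e\sqrt q/\pi_j\lesssim_dN_j^{3/(d-5)}$.

Polynomials of degree at most $2j$ on the sphere form a rotation-invariant space of dimension $N\lesssim_dqN_j$. Every $f$ in this space satisfies $\sup f^2\le N\,\mathbb Ef^2$. Applying this to $Z_j^2$, with $Z_j(1)=N_j$, gives
$$\mathbb EZ_j(t)^4\gtrsim_dN_j^3/q\gtrsim_dN_j^{3-2/(d-5)}.$$
It follows that
$$\liminf_{q\to\infty}\vartheta\ge\frac{3-2/(d-5)}{2+6/(d-5)}.$$
The right side tends to $3/2$ as $d\to\infty$. Together with A.5.2, this proves parts 1 and 2.

#### A.5.4 The lower bound at every depth

Fix $L\ge2$ and $0<\epsilon<1/(4L+4)$, and put $\delta=\epsilon/5$. Let $\phi$ be a first-layer neuron, $K=\mathbb E\phi\phi^\top$ and $V_0=K+\tau^2I$. By A.5.3, there is a sequence of data sets on which $\psi=V_0^{-1/2}\phi$ satisfies $[\psi]^8\ge n^{3-\delta}$. We take $m=\lceil n^{3/2-2\epsilon}\rceil$ and use the test of Lemma 9 with
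$$\chi=\Sigma^{-1/2}\phi,$$
where $\Sigma$ is the limiting covariance of the deep network.

**Changing the whitening.** The matrix $J=V_0^{-1/2}\Sigma V_0^{-1/2}$ has trace $O(n)$. Let $\Pi$ project onto its eigenspaces with eigenvalues at most $n^{2\delta}$. Then $I-\Pi$ has rank $O(n^{1-2\delta})$, so $\mathbb E|(I-\Pi)\psi|^2\lesssim n^{1-2\delta}$. Using (2) and splitting at $|\psi|^2=Cn\log n$, we get
$$[(I-\Pi)\psi]^8\le\mathbb E|(I-\Pi)\psi|^6\lesssim n^{3-2\delta}\log^2n .$$
Thus $[\Pi\psi]\ge[\psi]/2$ for large $n$. Moreover $\Pi\psi=\Pi V_0^{-1/2}\Sigma^{1/2}\chi$, and the matrix in this identity has norm at most $n^\delta$. By (2), for large $n$,
$$[\chi]^4\ge n^{3/2-\epsilon}. \tag{11}$$

**The first layer.** Apply Lemma 10 to the first layer, with $r=L-1$. The diagonal of $K$ is a constant $s$. By hypothesis, the linear Hermite coefficient of $\sigma$ is nonzero at every variance. Composing power series with non-negative coefficients then gives $\alpha_1(s,s)>0$. So for some $c>0$,
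$$\Gamma\succeq c\,\mathbf 1\mathbf 1^\top,\qquad P\succeq c\,\chi\chi^\top,\qquad\Sigma\succeq cK .$$
The last inequality and (4) give $\|\mathcal T\|^2\lesssim n\log n$. The middle one gives $\mathbb E\|\mathcal TP\|^2\ge c^2[\chi]^8$. Since $\|\mathbb EP\|_F^2\le\nu(P)$, Lemma 10 also gives
$$\|\mathcal T\mathbb EP\|^2+\mathbb E\|\mathcal TY\|^2\lesssim n^{5/2}\log n=o([\chi]^8).$$
Hence $\mathbb E\|\mathcal TM\|^2\gtrsim[\chi]^8$.

The numerator in (3) is $O((n^6/m+n^5)\log^2n)$. By (11), the denominator is at least of order $n^{6-4\epsilon}$. Writing $\Delta^{(\ell)}$ for the average $\Delta_m$ of layer $\ell$, we conclude that, with probability tending to one,
$$\|\mathcal T\Delta^{(1)}\|^2\gtrsim[\chi]^8/m\ge n^{3-2\epsilon}/m . \tag{12}$$

**The later layers cannot cancel it.** Since $m\gg n$, the events $\mathcal G$ hold in all layers with probability tending to one. Also $\Sigma_\ell\succeq\tau^2I$ always. So Lemma 10 applies conditionally in each layer, with $S\lesssim n$. Setting $J_\ell=\Sigma^{-1/2}\Sigma_{\ell-1}^{1/2}$, we have $J_1=I$ and
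$$A:=\Sigma^{-1/2}\Sigma_L\Sigma^{-1/2}-I=\sum_{\ell=1}^LJ_\ell\big(\Delta^{(\ell)}+\Xi^{(\ell)}\big)J_\ell^\top .$$
The moment bound (9), which holds for every $m$, gives $\|\Delta^{(\ell)}\|=O_P(n^\epsilon)$. Lemma 10 gives $\|\Xi^{(\ell)}\|_F=O_P(n/m)$. Hence
$$\|J_\ell\|^2\le\prod_{i<\ell}\big(1+\|\Delta^{(i)}\|+\|\Xi^{(i)}\|\big)=O_P(n^{\epsilon L}).$$

Let $g=\mathcal T\Delta^{(1)}/\|\mathcal T\Delta^{(1)}\|$, which depends only on the first layer. For $\ell\ge2$, condition on the earlier layers. The variable $\langle g,\mathcal T(J_\ell\Delta^{(\ell)}J_\ell^\top)\rangle$ is then centred, with variance at most
$$\|\mathcal T\|^2\|J_\ell\|^4\,\nu(M)/m=O_P\big(n^{5/2+2\epsilon L}\log n/m\big).$$
For every $\ell$, the quantity $\|\mathcal T(J_\ell\Xi^{(\ell)}J_\ell^\top)\|^2$ obeys the same bound, because $n^2/m\le n^{3/2}$.

By the choice of $\epsilon$, these terms are negligible compared with (12). So, with probability tending to one,
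$$\|\mathcal TA\|^2\ge\langle g,\mathcal TA\rangle^2\gtrsim[\chi]^8/m\gtrsim n^\epsilon[\chi]^4 .$$
Lemma 9 gives $\mathrm{TV}(\mathbb P,\mathbb Q)\to1$. Therefore $\theta_L\ge3/2-2\epsilon$, and letting $\epsilon\to0$ proves part 3. ∎

### A.6 Limitations of the analysis

Theorem 1 covers one hidden layer and widths above $C\Lambda\log^2(2mn)$. It does not locate transitions below that level. For $1<R\le9$ we do not determine $\theta_1$ exactly, and for $3\le R\le9$ we do not decide whether it exceeds one. The depth is fixed throughout, and the networks have no biases.

The lower bounds in Theorem 6 are worst-case statements along a sequence of sample sizes. They concern the joint law of the labels. They do not rule out that predictions at a single test point agree with the Gaussian process at smaller widths.
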